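# Designing Desirable Classifiers under Causal Uncertainty: An Approximation Scheme for Independent Mechanisms and Bounded Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a principal who wants a linear classifier to steer effort toward desirable features, when agents are unsure of both the classifier and the weights of the causal graph. An agent picks the cheapest effort, in $\ell_2$ norm, that passes with a prescribed probability under her Gaussian prior. Her problem is non-convex, and the principal must optimize over its global solutions.

We give a randomized polynomial-time approximation scheme for the principal, for any number of features and any acyclic graph, under two assumptions. Beliefs about different causal mechanisms are independent, and the amplification of the model (a bound on how strongly effort is magnified) is a constant. If some classifier induces $\beta$-desirable effort with margin $\varepsilon$, the scheme finds one under which every best response is $(\beta-\varepsilon)$-desirable, and it gives up at most $\varepsilon$ in a normalized quadratic loss. Neither assumption can be dropped: design is NP-hard without bounded amplification, and hard under the randomized Exponential Time Hypothesis without independence. We also give an approximation scheme for the agent's best response, with arbitrarily small slack in cost and passing probability, for independent mechanisms with a bounded number of uncertain ones on each path.

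## 1 Introduction

A scoring rule changes the behavior of the people it scores. A patient who is told that her cardiovascular risk is too high may change her diet, or she may take a drug that moves one measurement. A loan applicant may pay down debt, or she may open a new credit line. The institution that sets the rule usually prefers some of these responses to others, and would like to choose the rule accordingly.

This choice is difficult because features cause one another, and because people know neither the causal effects nor the rule exactly. Efthymiou, Podimata, Sen and Ziani [EPSZ25] introduced a model with both difficulties. Their agents hold Gaussian priors and buy the cheapest effort that passes with probability $1-\delta$. Their principal wants a fraction $\beta$ of that effort to go to desirable features.

Their results leave the principal's problem open. The set of desirable classifiers is non-convex even under complete information. When both the classifier and the graph are uncertain, the agent's own problem is non-convex too, and they suggest that it is intractable. Design under uncertainty is addressed through a sufficient condition in a special case and through experiments. We give an approximation scheme for this design problem and show that its two assumptions are needed.

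**Summary of Contributions.** All of our results concern $\ell_2$ costs and Gaussian priors.

*Model:* Section 2 recalls the model and states two assumptions, *independent mechanisms* and *bounded amplification*. It also defines desirability with a margin, which is the benchmark for our algorithm.

*The Agent's Problem:* In Section 3 we assume independent mechanisms, with at most $L$ uncertain ones on any path. For fixed $L$ and accuracy, the distribution of the agent's score is determined by polynomially many linear and quadratic statistics of her effort. On inputs of length $N$, this gives an effort that costs at most $1+\varepsilon$ times the optimum and passes with probability $1-\delta-\varepsilon$, in time $N^{\mathrm{poly}(2^L/\varepsilon)}$ (Theorem 1).

*The Principal's Problem:* Section 4 contains our main result. It assumes independent mechanisms and bounded amplification, and allows any depth. At any fixed accuracy there are only polynomially many strategically different classifiers, and they can be listed (Theorem 2). This yields a polynomial-time approximation scheme for finding a classifier of least quadratic loss among those that are desirable with a margin (Theorem 3).

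*Limits:* Section 5 shows that removing either assumption makes design hard, even on bipartite graphs with a known classifier. Without bounded amplification it is NP-hard (Theorem 4). Without independence it is hard under the randomized Exponential Time Hypothesis (Theorem 5).

**Related Work:** Strategic classification was formalized in [HMPW16]. Kleinberg and Raghavan [KR19] characterize the effort profiles that can be incentivized when agents know how effort turns into features. The role of causality is developed in [MMH20, SEA20], and agents who are unsure of the classifier appear in [BPWZ22, CSSVZ24].

The closest work is [EPSZ25], whose model we use. It solves the agent's problem when the score is Gaussian. It gives a convex design space under complete information when a single feature is desirable. Later work optimizes the principal's rule under fairness constraints on desirable effort [EFP25], or for causal recourse [AGJSZ26]. In both, the graph is known and the response is a closed-form linear function of the rule. Karimi et al. [KKSV20] compute recourse in an uncertain causal model by gradient methods. We know of no earlier global guarantee for the principal against chance-constrained agents who are uncertain about the graph. Our margin is in the spirit of near-optimal robustness in bilevel optimization [BAB19] and of robust Stackelberg equilibria [GHWX23], for which a quasi-polynomial scheme is known in explicitly given finite games.

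Several of our tools are borrowed.

- The greedy decomposition in Lemma 6 is the argument behind the perceptron and weak regularity [FK99].
- The interpolation in Lemma 2 follows the stable limit theorems of [NNP16]. Splitting one Gaussian polynomial into structured and nearly Gaussian parts appears in [DS14].
- Lemma 3 combines semidefinite rounding with subspace enumeration, in the spirit of [ABS10, BRS11]. See [BR21] for related work on quadratic systems.

The steps specific to our problem are the use of independent mechanisms to get one family of statistics that works for all efforts, and a reflection argument that carries this from the agent to the principal.

## 2 Model

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_q$ for $L^q$ norms of random variables, and $\mathbb B$ for the unit ball. A *contraction* is a matrix of norm at most $1$. The $j$-th coordinate vector is $\mathbf 1_j$, and $\Phi$ is the standard normal distribution function.

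### 2.1 Agent Model: Features and Beliefs

There are $d$ features, numbered in a topological order of an acyclic causal graph with weight matrix $A$. An effort profile $e\in\mathbb R^d$ costs $\|e\|$. It changes the features by $C^\top e$, where $C=(I-A)^{-1}$ is the contribution matrix. Column $j$ of $A$ holds the weights into feature $j$, and we call it the *mechanism* of $j$.

The principal observes a set $\mathcal O$ of features, possibly all of them. She deploys a classifier from
$$\mathcal H=\{\mu\in\mathbb B:\ \mu_j=0\text{ for }j\notin\mathcal O\}.$$
The agent believes that the classifier is $h\sim\mathcal N(\mu,\Sigma_h)$, and she has a Gaussian prior on $A$ with mean $\bar A$. The principal knows $\Sigma_h$ and this prior. We put $\bar C=(I-\bar A)^{-1}$.

**Assumption 1 (Independent mechanisms).** The columns of $A$ and the vector $h$ are mutually independent.

Correlations inside a column, and inside $h$, are arbitrary. This is the usual parameter independence assumption for Bayesian networks [GH02]. It holds, for example, when all edge weights are independent of each other and of $h$.

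**Assumption 2 (Amplification at most $\rho$).** For a number $\rho\ge2$,
$$\|\bar A\|\le\rho,\qquad \|\Sigma_h\|\le\rho^2,\qquad \mathbb E\|C^\top e\|^2\le\rho^2\|e\|^2\quad\text{for all }e.$$

The last bound says that a unit of effort moves the features by at most $\rho$ in root mean square. It does not limit the size or depth of the graph. The graph in the cardiovascular study of [EPSZ25] meets the first and last bounds with $\rho=4$.

### 2.2 Principal–Agent Interaction

Effort $e$ raises the score by the random amount $S_\mu(e)=e^\top Ch$. An agent who is $\alpha>0$ short of passing, and who accepts risk $\delta\in(0,1)$, solves
$$\min_e\ \|e\|\quad\text{s.t.}\quad \mathbb P[S_\mu(e)\ge\alpha]\ge1-\delta. \tag{1}$$
The minimizers are her *best responses*.

Add the score to the graph as node $d+1$, with mechanism $h$. Call a node *uncertain* if its mechanism has nonzero covariance. The *uncertainty depth* is the largest number of uncertain nodes on a directed path.

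At depth one the score is Gaussian, and (1) is convex for $\delta\le1/2$ [EPSZ25]. This fails at depth two. Suppose two features have total effects $1+g_1g_2$ and $1+g_3g_4$, with independent standard Gaussians $g_i$. Each effect has a density that is unbounded at $1$, while their average has a bounded density. So for $\alpha$ slightly below $1$, an even split of a unit of effort passes less often than a unit on either feature.

### 2.3 Incentivizing Desirable Effort with a Margin

Let $\mathcal D$ be the set of desirable features. Effort $e$ is *$\beta$-desirable* if $\|e_{\mathcal D}\|\ge\beta\|e\|$. Best responses to a non-convex problem can jump when the classifier moves slightly, so we compare against classifiers that work with some room to spare.

**Definition 1.** A classifier $\mu$ is *$(\beta,\varepsilon)$-robust* if there is a level $\lambda>0$ such that:

- **(R1)** some $e\in\mathbb B$ has $\mathbb P[S_\mu(e)\ge\lambda+\varepsilon]\ge1-\delta+\varepsilon$;
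- **(R2)** every $e\in\mathbb B$ with $\mathbb P[S_\mu(e)\ge\lambda-\varepsilon]\ge1-\delta-\varepsilon$ has $\|e_{\mathcal D}\|\ge\beta$.

**Observation 1.** *If $\mu$ is $(\beta,\varepsilon)$-robust, then for every $\alpha>0$ best responses exist and all are $\beta$-desirable. Conversely, let $\beta\ge0$. If best responses exist and all satisfy $\|e_{\mathcal D}\|>\beta\|e\|$, then $\mu$ is $(\beta,\varepsilon)$-robust for some $\varepsilon>0$.*

See Appendix A.1 for the proof.

The principal may also care about a quadratic objective $\mathsf{Loss}(\mu)=\mu^\top H\mu+\langle p,\mu\rangle$, where $H$ is symmetric and $\|H\|,\|p\|\le1$. Normalized squared prediction error is an example.

**Conventions.** Inputs are rational, of total length $N$. Algorithms may compute eigendecompositions and draw Gaussian samples, and we do not track rounding errors in these steps. "With high probability" means with probability at least $1-2^{-N}$.

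We compare random variables in the Lévy metric. Thus $\operatorname{dist}(U,U')\le\gamma$ means that $\mathbb P[U\ge x]\le\mathbb P[U'\ge x-\gamma]+\gamma$ for all $x$, and likewise with $U$ and $U'$ exchanged. We will use that
$$\operatorname{dist}(U,U')\le\|U-U'\|_2^{2/3},\qquad \operatorname{dist}(sU+c,\,sU'+c')\le s\operatorname{dist}(U,U')+|c-c'|\quad(s\ge1).$$

## 3 The Agent's Problem

We first identify what the distribution of the score depends on. We then use this to search over effort profiles.

### 3.1 Characterization of the Score

A *triangular system of degree $L$* consists of independent standard Gaussians $g_1,\dots,g_n$ and polynomials $Y_1,\dots,Y_n$. Each $Y_a$ has degree at most $L-1$, depends only on $g_1,\dots,g_{a-1}$, and has $\|Y_a\|_2=1$. We write
$$Z(u)=\sum_a u_a\,g_aY_a .$$
The variables $g_aY_a$ are orthonormal, so $\|Z(u)\|_2=\|u\|$.

**Lemma 1.** *Under Assumption 1, suppose the uncertainty depth is at most $L\ge1$. Given $\mu$, one can compute in time $N^{O(L)}$ a triangular system of degree $L$ and a matrix $K$ such that $S_\mu(e)=\langle e,\bar C\mu\rangle+Z(Ke)$ for all $e$.*

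The proof is in Appendix A.2.

A Gaussian score is determined by one linear statistic of the effort, its mean, and one quadratic statistic, its variance. The next lemma is the substitute at higher depth. Its quadratic statistics have the following property.

**Definition 2.** A finite set $\mathcal W$ of square matrices is *Hilbertian* if it is given together with matrices $Q_i$ and vectors $\varphi_W\in\mathbb B$ such that $\sum_iQ_i^\top Q_i\preceq I$ and $W=\sum_i\varphi_{W,i}Q_i$ for every $W\in\mathcal W$.

Every member of a Hilbertian set is a contraction, and a single contraction forms a Hilbertian set. The following operations preserve the property:

- passing to $T^\top\mathcal WT$ for a contraction $T$ (use $T^\top Q_iT$);
- taking a union of at most four sets and halving it (concatenate and halve the $Q_i$);
- taking the set of products $\mathcal W\mathcal W'$ (use $Q_iQ'_j$ and $\varphi_W\otimes\varphi_{W'}$).

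**Lemma 2.** *For all $L\ge1$ and $\gamma\in(0,1)$ there is $\theta=1/\mathrm{poly}(2^L/\gamma)$ with the following property. Given a triangular system of degree $L$, one can compute in time $(n+1)^{\mathrm{poly}(2^L/\gamma)}$ a finite set $\mathcal L\subset\mathbb B$ and a Hilbertian set $\mathcal Q$ of symmetric matrices such that, for all $u,u'\in\mathbb B$,*
$$\max_{\ell\in\mathcal L}|\langle u-u',\ell\rangle|\le\theta\ \text{ and }\ \max_{Q\in\mathcal Q}|u^\top Qu-u'^\top Qu'|\le\theta\quad\Longrightarrow\quad\operatorname{dist}(Z(u),Z(u'))\le\gamma .$$

The proof, in Appendix A.4, splits $u$ into a part drawn from a short list and a remainder $w$. The remainder acts like Gaussian noise with the random variance $\sum_aw_a^2Y_a^2$, and the statistics determine that variance.

### 3.2 Optimal Effort Computation

The next lemma lists representatives for all the values that such statistics can take. For symmetric $W$, the second expression below is the difference of two quadratic forms. Section 4 needs the non-symmetric case as well.

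**Lemma 3.** *Let a Hilbertian set $\mathcal W$ and a finite set $\mathcal L\subset\mathbb B$ have total description size $m$, and let $\eta\in(0,1)$. In randomized time $(mN)^{\mathrm{poly}(1/\eta)}$ one can compute a list of points of $\mathbb B$ such that, with high probability, every $z\in\mathbb B$ has a listed $z'$ with*
$$|\langle z-z',\ell\rangle|\le\eta\quad(\ell\in\mathcal L),\qquad |(z-z')^\top W(z+z')|\le\eta\quad(W\in\mathcal W).$$

Combining Lemmas 2 and 3 gives a short list of the agent's options.

**Proposition 1.** *Let $S(e)=\langle v,e\rangle+Z(Ke)$, for a triangular system of degree $L$ in $\mathrm{poly}(N)$ variables. Let $s>0$ and $\gamma\in(0,1)$. In randomized time $N^{\mathrm{poly}(2^L/\gamma)}$ one can compute $\mathcal E\subset\mathbb B$ such that, with high probability, every $e\in\mathbb B$ with $\|S(e)\|_2\le s$ has an $e'\in\mathcal E$ with*
$$\operatorname{dist}\big(S(e)/s,\ S(e')/s\big)\le\gamma,\qquad \big|\|e_{\mathcal D}\|-\|e'_{\mathcal D}\|\big|\le\gamma .$$

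**Theorem 1.** *Under Assumption 1, suppose the uncertainty depth is at most $L$ and (1) is feasible with optimal cost $\mathrm{OPT}$. For $0<\varepsilon<1-\delta$, a randomized algorithm running in time $N^{\mathrm{poly}(2^L/\varepsilon)}$ returns, with high probability, an effort $e$ with*
$$\|e\|\le(1+\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad\mathbb P[S_\mu(e)\ge\alpha]\ge1-\delta-\varepsilon .$$

Appendices A.5–A.7 prove these three results. Theorem 1 does not use Assumption 2. For instance, it covers with $L=2$ every graph whose edges all run from one set of features to another, when the classifier and the independent mechanisms are all uncertain.

## 4 The Principal's Problem

Solving the agent's problem lets the principal evaluate one classifier, but a net of $\mathcal H$ has size exponential in $|\mathcal O|$. We now show that far fewer candidates suffice. Throughout this section Assumptions 1 and 2 hold, the depth is arbitrary, and $s=\rho(1+\rho)$.

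### 4.1 There Are Few Strategically Different Classifiers

**Definition 3.** The *menu* of $\mu$ is the set of pairs
$$\mathcal P(\mu)=\big\{(\text{law of }S_\mu(e),\ \|e_{\mathcal D}\|):\ e\in\mathbb B\big\}.$$
Two sets of such pairs are *$\gamma$-close* if each pair in either set is within $\gamma$, in both coordinates, of some pair in the other.

The menu records what a unit of effort can buy and how desirable each option is. Two classifiers can be far apart and still have close menus. Our first step shows that long chains of uncertain edges contribute little, and that only the large coordinates of $\bar C\mu$ affect the noise in the score.

**Lemma 4.** *Given $\hat\mu$ with $\|\hat\mu\|\le2$ and $L\ge1$, one can compute in time $N^{O(L)}$ a triangular system of degree $L$ and a matrix $K$ with $\|K\|\le s$ such that, for all $\mu$ and all $e\in\mathbb B$,*
$$\big\|S_\mu(e)-\langle e,\bar C\mu\rangle-Z(Ke)\big\|_2\le s^2\exp\!\Big(-\frac{L}{2s^2}\Big)+s\max_j\big|(\bar C(\mu-\hat\mu))_j\big| .$$
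*Moreover, $\|\bar C\|\le\rho$.*

Once $\hat\mu$ is fixed, the principal is choosing a linear reward $\langle e,v\rangle$ on top of fixed noise. We need to know when two rewards $v,v'$ give close menus. For each effort under $v$, the next lemma builds an effort with nearly the same statistics and nearly the same reward under $v'$.

**Lemma 5 (Reflection).** *Let $\mathcal M$ be a finite set of symmetric contractions, $\mathcal L\subset\mathbb B$, $\theta\in(0,1)$ and $t=\lceil\theta^{-2}\rceil$. Let $\mathcal M^{\le t}$ be the set of products of at most $t$ members of $\mathcal M$, including $I$. Suppose that $v,v'\in\mathbb B$ satisfy*
$$|(v-v')^\top W(v+v')|\le2^{-t}\theta,\qquad |(v-v')^\top W\ell|\le2^{-t}\theta\qquad(W\in\mathcal M^{\le t},\ \ell\in\mathcal L).$$
*Then for every $e\in\mathbb B$ there is an $e'$ such that, for all $\ell\in\mathcal L$ and $Q\in\mathcal M$,*
$$|\langle e',v'\rangle-\langle e,v\rangle|\le8\theta,\qquad|\langle e'-e,\ell\rangle|\le8\theta,\qquad|e'^\top Qe'-e^\top Qe|\le8\theta .$$

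The conclusion concerns all efforts, but the hypothesis has the form that Lemma 3 can supply. This gives the following theorem.

**Theorem 2.** *Under Assumptions 1 and 2, for $\gamma\in(0,1)$, a randomized algorithm running in time $N^{F(\rho,\gamma)}$ computes a list of classifiers in $\mathcal H$ such that the following holds with high probability. Every $\mu\in\mathcal H$ has a listed $\mu'$ for which $\mathcal P(\mu)$ and $\mathcal P(\mu')$ are $\gamma$-close and $|\mathsf{Loss}(\mu)-\mathsf{Loss}(\mu')|\le\gamma$. Here $F(\rho,\gamma)=\exp\big((\rho/\gamma)^{O(\rho^4)}\big)$.*

Appendix B proves Lemmas 4 and 5 and Theorem 2. The list does not depend on $\alpha$, $\delta$ or $\beta$, so one list serves agents with any distance to the threshold and any tolerance for risk.

### 4.2 Finding a Desirable Classifier

**Theorem 3 (Main result).** *Under Assumptions 1 and 2, let $\beta\in(0,1]$ and $\varepsilon\in(0,1)$. There is a randomized algorithm running in time $N^{F(\rho,\varepsilon)}$, with $F$ of the form above, that with high probability does one of the following:*

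1. *It reports, correctly, that no classifier in $\mathcal H$ is $(\beta,\varepsilon)$-robust.*
2. *It returns a $(\beta-\varepsilon/2,\ \varepsilon/2)$-robust $\mu\in\mathcal H$ such that $\mathsf{Loss}(\mu)\le\mathsf{Loss}(\mu^\star)+\varepsilon$ for every $(\beta,\varepsilon)$-robust $\mu^\star\in\mathcal H$.*

*In the second case, for every $\alpha>0$, exact best responses to $\mu$ exist and all are $(\beta-\varepsilon/2)$-desirable.*

*Proof.* Conditions (R1) and (R2) refer only to the menu, so they make sense for any set of pairs. Suppose a set is $(\beta',\varepsilon')$-robust at level $\lambda$, and a second set is $\gamma$-close to it. By the definition of the Lévy metric, the second set is $(\beta'-\gamma,\varepsilon'-\gamma)$-robust at level $\lambda$.

Take $\gamma=\varepsilon/6$ and compute the list of Theorem 2. For each listed $\mu$, build a finite set $\widehat{\mathcal P}(\mu)$ as follows.

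Apply Lemma 4 with $\hat\mu=\mu$ and $L=O(s^2\log(s/\gamma))$. This gives $S(e)=\langle e,\bar C\mu\rangle+Z(Ke)$ with $\operatorname{dist}(S(e),S_\mu(e))\le\gamma/4$ and $\|S(e)\|_2\le2s$ on $\mathbb B$. Apply Proposition 1 with scale $2s$ and accuracy $\gamma/(8s)$ to get $\mathcal E$. For each $e\in\mathcal E$, sample an empirical law within $\gamma/4$ of the law of $S_\mu(e)$, and pair it with $\|e_{\mathcal D}\|$. Polynomially many samples suffice by the Dvoretzky–Kiefer–Wolfowitz inequality. The resulting set $\widehat{\mathcal P}(\mu)$ is $\gamma$-close to $\mathcal P(\mu)$.

Accept $\mu$ if $\widehat{\mathcal P}(\mu)$ is $(\beta-2\gamma,\varepsilon-2\gamma)$-robust. This is easy to check, because (R1) bounds $\lambda$ from above and (R2) bounds it from below, both through empirical quantiles. Return an accepted classifier of least loss, or report that there is none.

Every accepted classifier is $(\beta-3\gamma,\varepsilon-3\gamma)$-robust. If $\mu^\star$ is $(\beta,\varepsilon)$-robust, then its listed partner is accepted and has loss at most $\mathsf{Loss}(\mu^\star)+\gamma$. The last claim follows from Observation 1. ∎

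## 5 Limits: Both Assumptions Are Needed

Under complete information the best response is proportional to $C\mu$. The most desirable classifier then solves a generalized eigenvalue problem, whatever the amplification. Uncertainty about the graph changes this.

In both results below the graph is bipartite, $\Sigma_h=0$, and there is no loss function. The desirable features are unobserved, as in the case study of [EPSZ25]. The score is Gaussian and the agent's problem is convex, so the difficulty lies with the principal.

**Theorem 4.** *Fix $\delta\in(0,1/2)$ and a rational $\iota\in(0,1/5)$, and let $\varepsilon=\min(\delta,1/2-\delta)$. Under Assumption 1 alone, it is NP-hard to distinguish the following cases:*

1. *some classifier is $(1-3\iota,\varepsilon)$-robust;*
2. *every best response to every classifier has $\|e_{\mathcal D}\|\le2\iota\|e\|$.*

**Theorem 5.** *Fix $\delta\in(0,1/2)$ and assume the randomized Exponential Time Hypothesis. There are constants $\rho$ and $\varepsilon\in(0,0.01)$ such that, for jointly Gaussian edge weights satisfying Assumption 2 alone, no randomized polynomial-time algorithm distinguishes the following cases:*

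1. *some classifier is $(0.62,\varepsilon)$-robust;*
2. *no best response to any classifier is $0.59$-desirable.*

The reductions are in Appendix C. An algorithm with the guarantee of Theorem 3 would distinguish the two cases in each theorem, taking $\iota$ small in Theorem 4.

## 6 Discussion

For $\ell_2$ costs, independent Gaussian mechanisms and bounded amplification, the principal can match any classifier that is desirable with a fixed margin, up to a small error and in polynomial time. This holds although both players face non-convex problems. Conversely, design can be hard when the agent's problem is convex.

The result is a statement about complexity. The exponent in Theorem 3 is far too large for practical use, and we do not know whether a running time of the form $F(\rho,\varepsilon)\,\mathrm{poly}(N)$ is possible. Our rounding and reflection steps rely on Euclidean geometry, so other $\ell_p$ costs and sign constraints on effort remain open. We have also assumed that the principal knows the agents' prior, and it would be useful to learn it from their responses.

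## References

- [ABS10] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS 2010.
- [AGJSZ26] S. Avasarala, V. Gupta, S. Jabbari, S. Salehkaleybar, J. Ziani. The role of causality in algorithmic recourse. arXiv:2607.28497.
- [AS98] S. Arora, S. Safra. Probabilistic checking of proofs: a new characterization of NP. J. ACM, 1998.
- [BAB19] M. Besançon, M. Anjos, L. Brotcorne. Robust bilevel optimization for near-optimal lower-level solutions. arXiv:1908.04040.
- [BKS17] B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. arXiv:1701.06321.
- [BPWZ22] Y. Bechavod, C. Podimata, Z. S. Wu, J. Ziani. Information discrepancy in strategic learning. ICML 2022.
- [BR21] A. Barvinok, M. Rudelson. When a system of real quadratic equations has a solution. arXiv:2106.08119.
- [BRS11] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.
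- [CSSVZ24] L. Cohen, S. Sharifi-Malvajerdi, K. Stangl, A. Vakilian, J. Ziani. Bayesian strategic classification. NeurIPS 2024.
- [CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
- [DS14] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC 2014.
- [EFP25] V. Efthymiou, E. Fedorova, C. Podimata. Desirable effort fairness and optimality trade-offs in strategic learning. arXiv:2510.19098.
- [EPSZ25] V. Efthymiou, C. Podimata, D. Sen, J. Ziani. Incentivizing desirable effort profiles in strategic classification: the role of causality and uncertainty. arXiv:2502.06749.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
- [GH02] D. Geiger, D. Heckerman. Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. Ann. Statist., 2002.
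- [GHWX23] J. Gan, M. Han, J. Wu, H. Xu. Robust Stackelberg equilibria. arXiv:2304.14990.
- [HM13] A. Harrow, A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimisation. J. ACM, 2013. arXiv:1001.0017.
- [HMPW16] M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS 2016.
- [J97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- [KKSV20] A.-H. Karimi, J. von Kügelgen, B. Schölkopf, I. Valera. Algorithmic recourse under imperfect causal knowledge: a probabilistic approach. arXiv:2006.06831.
- [KR19] J. Kleinberg, M. Raghavan. How do classifiers induce agents to invest effort strategically? EC 2019.
- [MMH20] J. Miller, S. Milli, M. Hardt. Strategic classification is causal modeling in disguise. ICML 2020.
- [NNP16] I. Nourdin, D. Nualart, G. Peccati. Quantitative stable limit theorems on the Wiener space. Ann. Probab., 2016.
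- [RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.
- [SEA20] Y. Shavit, B. Edelman, B. Axelrod. Causal strategic linear regression. ICML 2020.

## Appendix A. Proofs for the Model and the Agent's Problem

We use three standard facts about a polynomial $P$ of degree at most $k$ in a standard Gaussian vector $g$. The implied constants are absolute.

- **Moment bounds** [J97]. We have $\|P\|_4\le3^{k/2}\|P\|_2$ and $\sum_a\|\partial_aP\|_2^2\le k\|P\|_2^2$.
- **Anti-concentration** [CW01]. If $k=2$ and $P\ge0$ is nonzero, then $\mathbb P[P\le x\,\mathbb EP]=O(\sqrt x)$.
- **Hanson–Wright** [RV13]. With probability at least $1-2\exp(-x)$, we have $|g^\top Bg-\operatorname{Tr}B|=O(\sqrt x\|B\|_F+x\|B\|)$.

### A.1 Proof of Observation 1

Let $q_\delta(e)=\max\{x:\mathbb P[S_\mu(e)\ge x]\ge1-\delta\}$. The score is a continuous function of a Gaussian vector, so its support is an interval. Its quantiles are therefore unique, and $q_\delta(e)$ is jointly continuous in $(e,\delta)$. It is also positively homogeneous in $e$.

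Put $G=\max_{\mathbb B}q_\delta$. Best responses exist exactly when $G>0$. In that case they are the vectors $\alpha e/G$, where $e$ maximizes $q_\delta$ on $\mathbb B$, and every such $e$ is a unit vector.

Condition (R1) gives $G\ge\lambda>0$, and then (R2) applies to every maximizer. For the converse, let $G'$ be the maximum of $q_\delta$ on the compact set $\{e\in\mathbb B:\|e_{\mathcal D}\|\le\beta\}$. Then $0\le G'<G$. By uniform continuity, (R1) and (R2) hold at $\lambda=(G+G')/2$ for small $\varepsilon$. ∎

### A.2 Proof of Lemma 1

Write the mechanism of each node $j\le d+1$ as its mean plus $\sum_{a\in I_j}g_ar_a$. The index sets $I_j$ are disjoint, and $I_j$ is empty unless $j$ is uncertain. By Assumption 1, the $g_a$ can be taken to be independent standard Gaussians. Let $j(a)$ be the node with $a\in I_{j(a)}$, and order the indices by decreasing $j(a)$.

Let $y=Ch$ and $y_{d+1}=1$. From $y=h+Ay$ we get $(I-\bar A)y=\mu+\sum_ag_ay_{j(a)}r_a$. Hence
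$$S_\mu(e)=\langle e,\bar C\mu\rangle+\sum_a\langle e,\bar Cr_a\rangle\,g_a\,y_{j(a)} .\tag{2}$$

The variable $y_j$ is a sum over paths from $j$ to the score, so it involves only mechanisms of nodes after $j$. Thus $y_{j(a)}$ depends only on $g_1,\dots,g_{a-1}$. Each of its monomials has at most one Gaussian from each later uncertain node on a path. Since $j(a)$ is itself uncertain, its degree is at most $L-1$.

Set $Y_a=y_{j(a)}/\|y_{j(a)}\|_2$, or $Y_a=1$ if $y_{j(a)}=0$. Set $(Ke)_a=\|y_{j(a)}\|_2\langle e,\bar Cr_a\rangle$. The polynomials have $N^{O(L)}$ coefficients, which we compute backwards from the score. ∎

### A.3 A Greedy Decomposition

**Lemma 6.** *Let $\theta\in(0,1)$. For each point $y$ with $\|y\|\le2$, let $\mathrm{Dir}(y)\subset\mathbb B$ have at most $m$ elements. Let $\mathcal T$ be the set of points reachable from $0$, within the ball of radius $2$, by at most $\theta^{-2}$ steps $y\mapsto y\pm\theta r$ with $r\in\mathrm{Dir}(y)$. Then $|\mathcal T|\le(2m+1)^{\theta^{-2}}$, and every $x\in\mathbb B$ has a $y\in\mathcal T$ with*
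$$\|x-y\|\le1,\qquad|\langle x-y,r\rangle|\le\theta\quad\text{for all }r\in\mathrm{Dir}(y).$$

*Proof.* Start at $y=0$. While some $r$ violates the bound, step along $r$ with the sign of $\langle x-y,r\rangle$. Each step lowers $\|x-y\|^2$ by at least $\theta^2$, and this quantity starts at no more than $1$. ∎

### A.4 Proof of Lemma 2

Put $\Lambda=L9^L$, $\tau=(\gamma/4)^{3/2}$ and $\theta=(\gamma\tau^3/120)^2/\Lambda$. The moment bounds give $\|Y_a^2\|_2\le3^{L-1}$.

**The quadratic statistics.** Let $\mathcal Q$ consist of the matrices $Q^{(b)}=9^{-L}\operatorname{diag}_a(\mathbb E[Y_a^2Y_b^2])$ for $b\le n$. Let $(\chi_i)$ be an orthonormal basis of the polynomials of degree at most $2L$. Take $Q_i=3^{-L}\operatorname{diag}_a(\mathbb E[Y_a^2\chi_i])$ and $\varphi_{b,i}=3^{-L}\mathbb E[Y_b^2\chi_i]$. Parseval's identity shows that $\mathcal Q$ is Hilbertian.

**The linear statistics.** For a polynomial $P$ of degree at most $L$ and a vector $\hat u$ with $\|\hat u\|\le2$, define positive semidefinite matrices by
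$$w^\top M[P]\,w=\Big\|\sum_aw_aY_a\partial_aP\Big\|_2^2,\qquad w^\top G[\hat u]\,w=\Big\|\sum_aw_a\hat u_aY_a^2\Big\|_2^2 .$$
The moment bounds give
$$\operatorname{Tr}M[P]\le\sum_a\|Y_a\|_4^2\|\partial_aP\|_4^2\le L9^{L-1}\|P\|_2^2 .$$
So each of the matrices
$$M[Y_1],\ \dots,\ M[Y_n],\quad M[Z(\hat u)],\quad G[\hat u]\tag{3}$$
has trace at most $\Lambda$. Let $\mathrm{Dir}(\hat u)$ be the union of orthonormal eigenbases of these matrices. If $|\langle w,r\rangle|\le x$ for all $r\in\mathrm{Dir}(\hat u)$, then each quadratic form in (3) is at most $\Lambda x^2$ at $w$. Let $\mathcal T$ be the set from Lemma 6, and let $\mathcal L=\bigcup_{\hat u\in\mathcal T}\mathrm{Dir}(\hat u)$.

Now let $u,u'$ satisfy the hypothesis. Take $\hat u\in\mathcal T$ from Lemma 6 for $x=u$, and put $w=u-\hat u$ and $w'=u'-\hat u$. Both have norm at most $3$. Both have inner product at most $2\theta$ in absolute value with every $r\in\mathrm{Dir}(\hat u)$. Write $V(w)=\sum_aw_a^2Y_a^2$.

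**The remainder acts like Gaussian noise.** Fix $c\in\mathbb R$ and let $\psi(x,v)=\Phi\big((x-c)/\sqrt{v+\tau^2}\big)$ for $v\ge0$. Then $\psi_v=\psi_{xx}/2$, and $|\psi_{xx}|,|\psi_{xxx}|\le\tau^{-3}$. For $t\in[0,1]$ define
$$J(t)=\mathbb E\,\psi\big(Z(\hat u)+tZ(w),\ (1-t^2)V(w)\big).$$
Let $D=\sum_aw_aY_a\partial_a$. Since $Y_a$ does not involve $g_a$, Gaussian integration by parts gives $\mathbb E[Z(w)f]=\mathbb E[Df]$. Therefore
$$\begin{aligned}J'(t)&=\mathbb E[Z(w)\psi_x]-t\,\mathbb E[V(w)\psi_{xx}]\\&=\mathbb E\Big[\psi_{xx}\,DZ(\hat u)+t\,\psi_{xx}\big(DZ(w)-V(w)\big)+\tfrac{1-t^2}{2}\,\psi_{xxx}\,DV(w)\Big].\end{aligned}$$
Put $\xi=2\theta\sqrt\Lambda$. We bound the three terms.

- By (3), $\|DZ(\hat u)\|_2\le\xi$, and $\|DY_b\|_2\le\xi$ for every $b$.
- We have $DZ(w)-V(w)=\sum_bw_bg_b\,DY_b$. Each $DY_b$ depends only on $g_1,\dots,g_{b-1}$, so the summands are orthogonal. The sum has $L^2$ norm at most $3\xi$.
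- We have $\frac12DV(w)=\sum_bw_b^2Y_b\,DY_b$, which has $L^1$ norm at most $9\xi$.

Integrating over $t$ gives
$$\big|\mathbb E\,\psi(Z(u),0)-\mathbb E\,\psi(Z(\hat u),V(w))\big|\le13\,\xi\,\tau^{-3}.\tag{4}$$
The same bound holds with $u',w'$ in place of $u,w$.

**The two variances agree.** We have
$$V(w)-V(w')=V(u)-V(u')-2\sum_a(u_a-u'_a)\hat u_aY_a^2 .$$
The last term has $L^2$ norm at most $2\theta\sqrt\Lambda$, by the bound on $G[\hat u]$ at $u-u'$. Also,
$$\|V(u)-V(u')\|_2^2=9^L\sum_b(u_b^2-u_b'^2)\big(u^\top Q^{(b)}u-u'^\top Q^{(b)}u'\big)\le2\Lambda\theta .$$
So $\|V(w)-V(w')\|_2\le4\sqrt{\Lambda\theta}$. Together with (4) and the bound on $\psi_v$, this gives
$$|\mathbb E\,\psi(Z(u),0)-\mathbb E\,\psi(Z(u'),0)|\le60\sqrt{\Lambda\theta}\,\tau^{-3}=\gamma/2 .$$
Finally, $\mathbb E\,\psi(Z(u),0)=\mathbb P[Z(u)+\tau g_0\ge c]$ for an independent standard Gaussian $g_0$, and $c$ was arbitrary. Hence $\operatorname{dist}(Z(u),Z(u'))\le\gamma/2+2\tau^{2/3}=\gamma$. ∎

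### A.5 Proof of Lemma 3

We obtain errors $O(\theta)$ with absolute constants, and then take $\theta$ to be a small multiple of $\eta$. After replacing $\mathcal W$ by $\frac12(\mathcal W\cup\{I\})$, we may assume that $I/2\in\mathcal W$. Fix $z\in\mathbb B$ for now.

**Step 1: guess the quadratic values.** The vector $x=(z^\top Q_iz)_i$ lies in $\mathbb B$, and $z^\top Wz=\langle x,\varphi_W\rangle$. Apply Lemma 6 with the fixed directions $\{\varphi_W\}$. We get $m^{O(\theta^{-2})}$ tuples $(y_W)$, independent of $z$. One of them satisfies $|y_W-z^\top Wz|\le\theta$ for all $W$. The algorithm tries every tuple, and we analyze this one.

**Step 2: search for a center.** Let $k=\lceil\ln(100m)\rceil$. For a point $\hat z$ with $\|\hat z\|\le2$, define
$$\mathrm{err}(\Gamma)=\max_W\big|\hat z^\top W\hat z+\operatorname{Tr}(W\Gamma)-y_W\big|,\qquad f(P,\Gamma)=\operatorname{Tr}(P\Gamma)+\mathrm{err}(\Gamma)^2 .$$
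Here $\Gamma$ ranges over $\{\Gamma\succeq0,\ \operatorname{Tr}\Gamma\le1\}$, and $P$ ranges over $\{0\preceq P\preceq I,\ \operatorname{Tr}P\le k\}$. The function $f$ is Lipschitz, linear in $P$ and convex in $\Gamma$. Projected subgradient descent–ascent therefore finds, in polynomial time, a pair with
$$\max_{P'}f(P',\Gamma)\le\min_{\Gamma'}f(P,\Gamma')+\theta^2 .\tag{5}$$
Let $U$ be the span of the eigenvectors of $P$ with eigenvalue at least $\theta^2$. Then $\dim U\le k/\theta^2$. Let $\mathrm{Dir}(\hat z)$ consist of:

- the set $\mathcal L$;
- the vectors $W\hat z/2$ and $W^\top\hat z/2$ for $W\in\mathcal W$;
- a $\frac12$-net of the unit sphere of $U$, which has size $2^{O(\dim U)}=m^{O(\theta^{-2})}$.

The algorithm enumerates the set $\mathcal T$ of Lemma 6, which has size $m^{O(\theta^{-4})}$.

Let $\hat z\in\mathcal T$ be the point that Lemma 6 provides for $z$, and put $w=z-\hat z$. Then $|w^\top W\hat z|$ and $|\hat z^\top Ww|$ are at most $2\theta$, so $\mathrm{err}(ww^\top)\le5\theta$. The projection of $w$ onto $U$ has norm at most $2\theta$, so $w^\top Pw\le5\theta^2$. Taking $\Gamma'=ww^\top$ in (5) gives
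$$(\text{sum of the }k\text{ largest eigenvalues of }\Gamma)+\mathrm{err}(\Gamma)^2\le31\theta^2 .$$

**Step 3: round.** Let $\Gamma_0$ be $\Gamma$ with its $k$ largest eigenvalues set to zero. Then $\|\Gamma_0\|\le31\theta^2/k$ and $\operatorname{Tr}(\Gamma-\Gamma_0)\le31\theta^2$. With the two bounds on $\mathrm{err}$, this gives $|\operatorname{Tr}(W\Gamma_0)-w^\top Ww|=O(\theta)$ for all $W$.

Draw $w'\sim\mathcal N(0,\Gamma_0)$ and put $z'=\hat z+w'$. Expanding,
$$(z'-z)^\top W(z'+z)=\big(w'^\top Ww'-w^\top Ww\big)-2w^\top W\hat z+\big\langle w',\ 2W\hat z+Ww-W^\top w\big\rangle .$$
The matrix $\Gamma_0^{1/2}W\Gamma_0^{1/2}$ has Frobenius norm $O(\theta/\sqrt k)$ and operator norm $O(\theta^2/k)$. By Hanson–Wright, the first term is $O(\theta)$ except with probability $2\exp(-k)$. The second term is at most $4\theta$ in absolute value. The third term and each $\langle w',\ell\rangle$ are centered Gaussians with standard deviation $O(\theta/\sqrt k)$, so each is $O(\theta)$ except with probability $2\exp(-k)$. Also $|\langle w,\ell\rangle|\le\theta$.

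By a union bound, all required errors are $O(\theta)$ with probability at least $1/2$. In that event the case $W=I/2$ gives $\|z'\|\le1+O(\theta)$. We list the projection of $z'$ onto $\mathbb B$, which changes the errors by $O(\theta)$.

The algorithm draws $O(N+m\log(2/\theta))$ samples for every tuple and every $\hat z$. A union bound then covers all $z$ in a $\theta$-net of $\mathbb B$. The errors are $O(1)$-Lipschitz in $z$, so every $z\in\mathbb B$ is covered. ∎

### A.6 Proof of Proposition 1

Make an invertible linear change of variables $e\mapsto z$ such that
$$\|z\|^2=\tfrac12\big(\|e\|^2+\langle v,e\rangle^2/s^2+\|Ke\|^2/s^2\big).$$
Every effort in the statement has $z\in\mathbb B$. The maps from $z$ to $e/\sqrt2$, to $\langle v,e\rangle/(\sqrt2s)$ and to $u=Ke/(\sqrt2s)$ are contractions.

Take $\theta,\mathcal L,\mathcal Q$ from Lemma 2 with accuracy $\gamma/4$. Apply Lemma 3 in the variable $z$. The linear statistics are $\langle v,e\rangle/(\sqrt2s)$ and $\langle u,\ell\rangle$ for $\ell\in\mathcal L$. The quadratic statistics are $\|e\|^2/4$, $\|e_{\mathcal D}\|^2/4$ and $u^\top Qu/2$ for $Q\in\mathcal Q$, and they form a Hilbertian set. Let $\eta$ be a small constant times $\min(\theta,\gamma^2)$.

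For the partner $e'$ of $e$, Lemma 2 gives $\operatorname{dist}(S(e)/s,S(e')/s)\le\sqrt2\gamma/4+O(\eta)$. The norms on $\mathcal D$ differ by $O(\sqrt\eta)$, and $\|e'\|\le1+O(\eta)$. Since $\|S(e')/s\|_2\le\sqrt2$, projecting $e'$ onto $\mathbb B$ changes $S(e')/s$ by $O(\eta)$ in $L^2$. ∎

### A.7 Proof of Theorem 1

Write $S=S_\mu$. We first show that, for an absolute constant $c_0$ and whenever $S(e)\ne0$,
$$\mathbb P\big[|S(e)|\le x\|S(e)\|_2\big]\le c_0^L\sqrt x .\tag{6}$$
Let the height of an uncertain node be the largest number of uncertain nodes on a path that starts there. Group the Gaussians into $L$ blocks by height. Uncertain nodes on one path have different heights, so $S(e)$ is affine in each block.

Let $P_i$ be the conditional expectation of $S(e)^2$ given blocks $1,\dots,i$. Given the earlier blocks, $P_i$ is a nonnegative polynomial of degree at most two in block $i$, with mean $P_{i-1}$. By anti-concentration, the conditional expectation of $(P_i/P_{i-1})^{-1/4}$ is at most an absolute constant $c_0$. Hence $\mathbb E[(P_L/P_0)^{-1/4}]\le c_0^L$, and Markov's inequality gives (6).

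Now let $e$ be a best response scaled to unit length, and put $\lambda=\alpha/\mathrm{OPT}$. The vector $e$ is orthogonal to the kernel of the form $\|S(\cdot)\|_2^2$, since otherwise projecting it would lower the cost. This form has a rational matrix of polynomial bit length, so its nonzero eigenvalues lie between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$. Run Proposition 1 for all powers of two $s$ in the corresponding range. One of them satisfies $s/2\le\|S(e)\|_2\le s$. Let $e'$ be the partner of $e$ in that run.

If $S(e)\ge\lambda$ and $S(e)\ge2\gamma s/\varepsilon$, then $S(e)\ge\lambda/(1+\varepsilon)+\gamma s$. So (6) gives
$$\mathbb P\Big[S(e')\ge\frac{\lambda}{1+\varepsilon}\Big]\ge1-\delta-c_0^L\sqrt{4\gamma/\varepsilon}-\gamma\ge1-\delta-\frac\varepsilon2$$
for a suitable $\gamma=1/\mathrm{poly}(2^L/\varepsilon)$.

For every listed effort $e''$, estimate the distribution function of $S(e'')$ uniformly to within $\varepsilon/4$. Let $\lambda''$ be the largest level reached with empirical probability at least $1-\delta-3\varepsilon/4$. The largest $\lambda''$ is at least $\lambda/(1+\varepsilon)$. Return the corresponding $\alpha e''/\lambda''$, which satisfies both claims. ∎

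## Appendix B. Proofs for the Principal's Problem

### B.1 Proof of Lemma 4

We write $h=\mu+\zeta$, with the same $\zeta$ for all $\mu$. Let $x=C^\top e$ and $\nu=(A-\bar A)^\top x$. From $x=e+A^\top x$ we get
$$(I-\bar A)^\top x=e+\nu .$$
The coordinates $x_i$ and $\nu_i$ with $i<j$ depend only on the mechanisms before $j$. Given those mechanisms, $\nu_j$ has mean zero. So the $\nu_j$ are centered and uncorrelated. In particular $\mathbb Ex=\bar C^\top e$, which gives $\|\bar C\|\le\rho$. By Assumption 2, the function $f(e)=\mathbb E\|e+\nu\|^2$ satisfies
$$\|e\|^2\le f(e)\le s^2\|e\|^2 .$$

**Changing the classifier.** We have $S_\mu(e)-S_{\hat\mu}(e)=\langle e+\nu,\bar C(\mu-\hat\mu)\rangle$. For $e\in\mathbb B$, its variance is
$$\sum_j\mathbb E[\nu_j^2]\,(\bar C(\mu-\hat\mu))_j^2\le s^2\max_j(\bar C(\mu-\hat\mu))_j^2 .$$
This accounts for the second error term. It remains to treat $\mu=\hat\mu$.

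**Truncating the degree.** The score is multilinear in the $g_a$, so its homogeneous parts are orthogonal. Since $\rho\ge2$,
$$\|S_{\hat\mu}(e)\|_2^2\le(4+\rho^2)\,\mathbb E\|x\|^2\le s^2\|e\|^2 .$$
In (2), keep only the part of each $y_{j(a)}$ of degree at most $L-1$, and normalize as in Appendix A.2. This writes the part of $S_{\hat\mu}(e)$ of degrees $1$ through $L$ as $Z(Ke)$, for a triangular system of degree $L$. It follows that $\|K\|\le s$.

Let $t_r(e)$ be the squared $L^2$ norm of the part of $S_{\hat\mu}(e)$ of degree greater than $r$. Put $n_j(e)=\sum_{a\in I_j}\langle e,\bar Cr_a\rangle^2$. The summands in (2) are orthogonal, and $y_j=S_{\hat\mu}(\mathbf 1_j)$ for $j\le d$. So
$$t_r(e)=\sum_{j\le d}n_j(e)\,t_{r-1}(\mathbf 1_j)\qquad(r\ge1).$$
Next apply (2) to the deterministic classifier $(I-\bar A)\mathbf 1_k$, whose score is $(e+\nu)_k$. Taking second moments and summing over $k$ gives
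$$\sum_{j\le d}n_j(e)f(\mathbf 1_j)=f(e)-\|e\|^2\le(1-s^{-2})f(e).$$
Since $t_0(e)\le s^2f(e)$, induction gives $t_r(e)\le s^2(1-s^{-2})^rf(e)$. For $e\in\mathbb B$ we conclude that $t_L(e)\le s^4\exp(-L/s^2)$, which is the square of the first error term. ∎

### B.2 Proof of Lemma 5

Put $v_-=(v-v')/2$ and $v_+=(v+v')/2$. Apply Lemma 6 to $x=e$ with
$$\mathrm{Dir}(y)=\{v_-\}\cup\{Qy/2:\ Q\in\mathcal M\}.$$
We get $y$ with $|\langle e-y,v_-\rangle|\le\theta$, and $|\langle e-y,Qy\rangle|\le2\theta$ for all $Q\in\mathcal M$.

By induction on the steps, $y=\sum_Wc_WWv_-$, where $W$ ranges over $\mathcal M^{\le t}$. Each step multiplies $1+\sum_W|c_W|$ by at most $1+\theta$, so $\sum_W|c_W|\le2^t$. The set $\mathcal M^{\le t}$ is closed under transposition. The hypothesis therefore gives $|\langle y,v_+\rangle|\le\theta/4$ and $|\langle y,\ell\rangle|\le\theta/2$.

Take $e'=e-2y$. Then $|\langle e'-e,\ell\rangle|\le\theta$, and
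$$e'^\top Qe'-e^\top Qe=-4\langle e-y,Qy\rangle,\qquad\langle e',v'\rangle-\langle e,v\rangle=-2\langle e-y,v_-\rangle-2\langle y,v_+\rangle .$$
Both right-hand sides are at most $8\theta$ in absolute value. ∎

### B.3 Proof of Theorem 2

**Parameters.** Choose $L=O(s^2\log(s/\gamma))$ and $\kappa=1/\mathrm{poly}(s/\gamma)$ such that
$$s^2\exp(-L/(2s^2))+2s\rho\kappa\le(\gamma/4)^{3/2}.$$
Let $\theta_0$ be the tolerance of Lemma 2 for degree $L$ and accuracy $\gamma/(4s)$. Let $\theta$ be a small absolute constant times $\min(\theta_0,\gamma^2/\rho)$. Put $t=\lceil\theta^{-2}\rceil$ and $\eta=\min(\kappa,\ \gamma/3,\ 4^{-t}\theta/2)$.

**The list.** Identify $\mathcal H$ with the unit ball of $\mathbb R^{\mathcal O}$, and let $T$ be the contraction $\mu\mapsto\bar C\mu/\rho$. Apply Lemma 6 with step $\kappa$, using the rows of $T$ as directions. This gives $N^{O(\kappa^{-2})}$ *anchors* $\hat\mu$ of norm at most $2$. Every $\mu\in\mathcal H$ has an anchor for which all coordinates of $T(\mu-\hat\mu)$ are at most $\kappa$ in absolute value.

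For each anchor, take the triangular system and $K$ from Lemma 4, and take $\mathcal L,\mathcal Q$ from Lemma 2. Let $K_0=K/s$, and let $\Pi_{\mathcal D}$ be the coordinate projection onto $\mathcal D$. Define
$$\mathcal M=\tfrac12\big(\{I\}\cup\{\Pi_{\mathcal D}\}\cup K_0^\top\mathcal QK_0\big),\qquad\mathcal L_1=K_0^\top\mathcal L .$$
The set $\mathcal M$ is Hilbertian, and so is the set $\mathcal M^t$ of products of exactly $t$ of its members. Apply Lemma 3 on $\mathbb R^{\mathcal O}$, with accuracy $\eta$, to:

- the Hilbertian set $\frac12\big(T^\top\mathcal M^tT\cup\{H\}\big)$;
- the vector $p$, the rows of $T$, and the vectors $T^\top W\ell$ for $W\in\mathcal M^{\le t}$ and $\ell\in\mathcal L_1$.

Output the union of these lists over all anchors. We have $1/\theta=(\rho/\gamma)^{O(\rho^4)}$ and $1/\eta=\exp(O(\theta^{-2}))$. The input to Lemma 3 has size $N^{\mathrm{poly}(1/\theta)}$. This gives the stated running time.

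**Correctness.** Fix $\mu\in\mathcal H$ and its anchor $\hat\mu$. Let $\mu'$ be the partner of $\mu$ on that anchor's list. The two losses differ by at most $3\eta\le\gamma$.

Put $v=T\mu$ and $v'=T\mu'$. Both are within $2\kappa$ of $T\hat\mu$ in every coordinate. By Lemma 4, for every $e\in\mathbb B$,
$$\operatorname{dist}\big(S_\mu(e),\ \rho\langle e,v\rangle+Z(Ke)\big)\le\gamma/4,\qquad\operatorname{dist}\big(S_{\mu'}(e),\ \rho\langle e,v'\rangle+Z(Ke)\big)\le\gamma/4 .\tag{7}$$

Since $I/2\in\mathcal M$, a product $W$ of $r\le t$ members of $\mathcal M$ satisfies $2^{r-t}W\in\mathcal M^t$. Hence $|(v-v')^\top W(v+v')|\le2^{t+1}\eta\le2^{-t}\theta$. Also $|(v-v')^\top W\ell|\le\eta$ for $\ell\in\mathcal L_1$. So Lemma 5 applies to $\mathcal M$ and $\mathcal L_1$.

Given $e\in\mathbb B$, take $e'$ from Lemma 5. The case $Q=I/2$ gives $\|e'\|^2\le1+16\theta$. After projecting $e'$ onto $\mathbb B$, all errors in Lemma 5 are still $O(\theta)$. This has three consequences.

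- The norms $\|e_{\mathcal D}\|$ and $\|e'_{\mathcal D}\|$ differ by $O(\sqrt\theta)\le\gamma$.
- The means $\rho\langle e,v\rangle$ and $\rho\langle e',v'\rangle$ differ by $O(\rho\theta)\le\gamma/4$.
- The vectors $K_0e,K_0e'\in\mathbb B$ satisfy the hypothesis of Lemma 2, so $\operatorname{dist}(Z(Ke),Z(Ke'))\le\gamma/4$.

With (7), we get $\operatorname{dist}(S_\mu(e),S_{\mu'}(e'))\le\gamma$. The hypothesis of Lemma 5 is symmetric in $v$ and $v'$, so the same argument works in the other direction. The two menus are therefore $\gamma$-close. ∎

## Appendix C. Proofs of the Hardness Results

Let $z_\delta=\Phi^{-1}(1-\delta)>0$. Scores in this appendix are Gaussian, so $q_\delta(e)$ equals the mean of the score minus $z_\delta$ times its standard deviation. By Appendix A.1, the direction of a best response maximizes $q_\delta$ on $\mathbb B$. Since $\Sigma_h=0$, the classifier $\mu=0$ has no best response, and rescaling $\mu$ does not change these directions. We may therefore assume $\|\mu\|=1$.

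### C.1 Proof of Theorem 4

For every constant $c$, given a graph on vertices $1,\dots,n$ and an integer $k\ge1$, it is NP-hard to distinguish independence number at least $ck$ from independence number at most $k$ [AS98]. Take $c=16/\iota^4$ and $\omega=\iota/(2\lceil\sqrt k\rceil)$. Let $B\ge2n^2/z_\delta$ be an integer of size $O(n^2)$.

Create unobserved desirable features $0,1,\dots,n$ and observed undesirable features $1',\dots,n'$. Effort $e$ changes feature $j'$ by
$$e_{j'}+\omega e_0+B\Big(g_{jj}(ne_j-e_0)+\sum_{i\sim j}g_{ij}\,ne_i\Big),$$
with an independent standard Gaussian $g_{ij}$ for each ordered pair. Assumption 1 holds. The score has
$$\text{mean}\ \ \langle\mu,e_{\mathcal O}\rangle+\omega e_0\sum_j\mu_j,\qquad\text{variance}\ \ B^2\sum_j\mu_j^2\Big((ne_j-e_0)^2+\sum_{i\sim j}(ne_i)^2\Big).$$

**Large independent set.** Let $J$ be independent with $|J|\ge ck$. Let $\mu$ equal $|J|^{-1/2}$ on $J$ and $0$ elsewhere. Put $\Lambda=\omega\sqrt{|J|}$. Both $\Lambda$ and $n$ are at least $1/\iota$.

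The effort with $e_0=1$, $e_j=1/n$ for $j\in J$, and all other coordinates zero has score exactly $\Lambda$. Its norm is at most $\sqrt{1+1/n}$. After normalizing it, we see that (R1) holds at $\lambda=\Lambda(1-1/n)-\varepsilon$.

Since $\delta+\varepsilon\le1/2$, any effort in (R2) has mean at least $\lambda-\varepsilon$. So $1+\Lambda e_0\ge\Lambda(1-1/n)-1$, which gives $e_0\ge1-3\iota$.

**No large independent set.** Given $\mu$, let $J=\{j:|\mu_j|\ge1/n\}$. There are two cases.

- If $J$ is independent, then $|\omega\sum_j\mu_j|\le\omega(\sqrt k+1)\le\iota$.
- If $J$ contains an edge $ij$, the variance is at least $(B/n)^2\big((ne_j-e_0)^2+(ne_j)^2\big)\ge B^2e_0^2/(2n^2)$. Then $z_\delta$ times the standard deviation is at least $\sqrt n\,|e_0|\ge|\omega e_0\sum_j\mu_j|$.

In both cases $q_\delta(e)\le\|e_{\mathcal O}\|+\iota\|e_{\mathcal D}\|$. The effort with $e_{\mathcal O}=\mu$ and $e_{\mathcal D}=0$ achieves $q_\delta=1$. So a maximizer with $\|e_{\mathcal D}\|=b$ satisfies $1\le\sqrt{1-b^2}+\iota b\le1-b^2/2+\iota b$. This gives $b\le2\iota$. ∎

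### C.2 Proof of Theorem 5

We use the following consequence of [HM13, Section 3]; see [BKS17] for the formulation in terms of subspaces. For every constant $\iota>0$, 3-SAT with $r$ clauses reduces in time $\exp(\tilde O(\sqrt r))$ to distinguishing two cases for a subspace $\mathcal V\subseteq\mathbb C^{n\times n}$:

- **Yes:** $\mathcal V$ contains a matrix of rank one.
- **No:** every $M\in\mathcal V$ has $\|M\|\le\iota\|M\|_F$.

A randomized polynomial-time algorithm for this problem would contradict the randomized Exponential Time Hypothesis.

Let $M(\cdot)$ be a real-linear isometry from $\mathbb R^k$ onto $(\mathcal V,\|\cdot\|_F)$. Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Create three groups of features, each indexed by the coordinates of $\mathbb R^k\oplus\mathbb C^n$:

- an observed undesirable group $\mathcal O$;
- an unobserved desirable group $\mathcal D$;
- an unobserved undesirable group $\mathcal U$.

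Write $e_{\mathcal U}=(f_1,f_2)$ and $\mu=(\mu_1,\mu_2)$ according to this decomposition, and put $B=2/z_\delta$. Effort $e$ changes the observed features by
$$e_{\mathcal O}+e_{\mathcal D}+e_{\mathcal U}+\big(0,\ B\,M(f_1)g\big),$$
where $g\in\mathbb C^n$ has independent standard Gaussian real and imaginary parts. Since $\mathbb E\|M(f_1)g\|^2=2\|f_1\|^2$, Assumption 2 holds with $\rho=O(1+B)$. The score has mean $\langle\mu,e_{\mathcal O}+e_{\mathcal D}+e_{\mathcal U}\rangle$ and standard deviation $B\|M(f_1)^*\mu_2\|$.

**No case.** The standard deviation is at most $B\iota$ on $\mathbb B$. The mean equals $\sqrt3\langle\bar e,e\rangle$, where $\bar e=(\mu,\mu,\mu)/\sqrt3$ is a unit vector. So a maximizer $e$ of $q_\delta$ satisfies $\sqrt3\langle\bar e,e\rangle\ge q_\delta(\bar e)\ge\sqrt3-2\iota$. It follows that $\|e-\bar e\|=O(\sqrt\iota)$. For small $\iota$, we get $\|e_{\mathcal D}\|\le1/\sqrt3+O(\sqrt\iota)<0.585$.

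**Yes case.** Choose unit vectors $a,x,y$ with $M(a)=xy^*$, and let $\mu=(a,x)/\sqrt2$. Since $M$ is an isometry,
$$\|M(f_1)^*x\|\ge|y^*M(f_1)^*x|\ge|\langle f_1,a\rangle| .$$
Take $\varepsilon<\delta$ small enough that $\Phi^{-1}(1-\delta-\varepsilon)\ge z_\delta/2$. In $q_{\delta+\varepsilon}$, the penalty for variance then cancels the contribution $\langle f_1,a\rangle/\sqrt2$ of $f_1$ to the mean. Hence
$$q_{\delta+\varepsilon}(e)\le\langle c,e\rangle,\qquad\text{where }c_{\mathcal O}=c_{\mathcal D}=\mu,\quad c_{\mathcal U}=(0,x/\sqrt2),\quad\|c\|^2=5/2 .$$
The effort $c/\|c\|$ has $f_1=0$, so its score is exactly $\|c\|$. Thus (R1) holds at $\lambda=\|c\|-\varepsilon$.

Any effort in (R2) has $\langle c,e\rangle\ge\|c\|-2\varepsilon$, so it lies within $2\sqrt\varepsilon$ of $c/\|c\|$. For small $\varepsilon$, it therefore satisfies $\|e_{\mathcal D}\|\ge\sqrt{2/5}-2\sqrt\varepsilon>0.625$.

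Rounding the construction to rational entries changes all means and standard deviations on $\mathbb B$ by an exponentially small amount. After halving $\varepsilon$, the slack in both cases absorbs this change. ∎
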